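\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\epsb}{\bm{\epsilon}}
\newcommand{\VC}{\mathbf{C}}
\newcommand{\VR}{\mathbf{R}}
\newcommand{\Dsf}{\mathsf{D}}
\newcommand{\Ca}{\mathcal{A}}
\newcommand{\Cg}{\mathcal{G}}
\newcommand{\Ch}{\mathcal{H}}
\newcommand{\Cj}{\mathcal{J}}
\newcommand{\Cm}{\mathcal{M}}
\newcommand{\wsf}{\mathsf{w}}
\newcommand{\Div}{\operatorname{div}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Optimal convergence radii for higher order topological expansions in plane and in nearly incompressible isotropic elasticity}
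\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
\noindent\textbf{Purpose - }We ask up to which inclusion size a shape functional in linear elasticity is the sum of its higher order topological expansion. The background material is isotropic and the data are polyharmonic near the point of perturbation.\newline
\noindent\textbf{Design/methodology/approach - }The inclusion size is treated as a complex variable. An energy inequality for complex dilations excludes poles from an explicit disc, and concentric examples place poles arbitrarily close to its boundary.\newline
\noindent\textbf{Findings - }In dimension two we determine, for every Poisson ratio $\nu$, the largest radius of convergence valid for all domains, inclusion shapes and inclusion materials. It is less than $0.484$ times the radius of the homogeneous ball around the point of perturbation, and this factor tends to zero in the incompressible limit. In dimension three the optimal factor is $(2(1-2\nu)/(1+\nu))^{1/3}$, provided $\nu$ is sufficiently close to $1/2$.\newline
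\noindent\textbf{Originality/value - }Earlier expansions for general elastic inclusions are asymptotic, or converge on an unspecified interval. We identify the optimal interval and show that the expansion can diverge for a ball lying well inside the body.\newline
\noindent\textbf{Keywords - }Topological derivative, radius of convergence, elasticity.\newline
\noindent\textbf{Paper type - }Research paper.
\end{abstract}

\section{Introduction}

We study the model problem for which Baumann and Sturm \cite{BS} computed the first and second order topological derivative. Let $\Dsf\subset\VR^d$, $d=2,3$, be a bounded Lipschitz domain, let $\Gamma\subset\partial\Dsf$ have positive measure and let $\Gamma^m\subset\Gamma^N:=\partial\Dsf\setminus\Gamma$. The cost of a measurable design $\Omega\subset\Dsf$ is
\begin{equation}\label{eq:cost}
\Cj(\Omega)=\gamma_f\int_\Dsf f_\Omega\cdot u_\Omega\;dx+\gamma_g\int_\Dsf|\nabla u_\Omega-\nabla u_d|^2\;dx+\gamma_m\int_{\Gamma^m}|u_\Omega-u_m|^2\;dS
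\end{equation}
with real weights $\gamma_f,\gamma_g,\gamma_m$, where $u_\Omega\in u_D+H^1_\Gamma(\Dsf)^d$ satisfies
\begin{equation}\label{eq:state}
\int_\Dsf\VC_\Omega\epsb(u_\Omega):\epsb(\varphi)\;dx=\int_\Dsf f_\Omega\cdot\varphi\;dx+\int_{\Gamma^N}u_N\cdot\varphi\;dS\quad\text{for all }\varphi\in H^1_\Gamma(\Dsf)^d.
\end{equation}
The pair $(\VC_\Omega,f_\Omega)$ equals $(\VC_1,f_1)$ in $\Omega$ and $(\VC_2,f_2)$ elsewhere. The data $f_1,f_2,u_N,u_m$ are square integrable and $u_D,u_d\in H^1(\Dsf)^d$. Given a bounded set $\omega\subset\VR^d$ of positive measure, we put
\[
\omega_\eps:=x_0+\eps\omega,\qquad\Omega_\eps:=\Omega\cup\omega_\eps,\qquad\varrho:=\sup_{x\in\omega}|x|.
\]
The following hypotheses are in force throughout.

\begin{assumption}\label{ass}
\begin{itemize}
\item[(a)] $\VC_1$ is a symmetric positive definite map on symmetric matrices, possibly anisotropic. The background is isotropic: $\VC_2e=2\mu e+\lambda(\operatorname{tr}e)I$ with $\mu>0$ and $d\lambda+2\mu>0$.
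\item[(b)] The ball $B_R(x_0)$ lies in $\Dsf\setminus\Omega$, and $f_1,f_2,u_d$ are polyharmonic in this ball. For instance, they may be polynomials there.
\end{itemize}
\end{assumption}

The inclusion stays in $B_R(x_0)$ as long as $\eps<R/\varrho$. One might hope that in this range $\Cj(\Omega_\eps)$ can be approximated arbitrarily well by computing more and more topological derivatives. We show that this is false and determine the correct range. Let
\[
k:=\frac{2(d-1)\mu}{d\lambda+2\mu}.
\]
For $d=2$ let $\kappa:=1+2k=(\lambda+3\mu)/(\lambda+\mu)$ be the Kolosov constant. The polynomial
\begin{equation}\label{eq:P}
P(t):=(\kappa-t^3)(1-\kappa t)-3t(1+t)^2
\end{equation}
is strictly decreasing on $[0,1/\kappa]$ and has exactly one zero $t_\kappa\in(0,1/\kappa)$. We set
\begin{equation}\label{eq:rstar}
r_*:=\begin{cases}\sqrt{\min\{k,t_\kappa\}}\quad&\text{for }d=2,\\ k^{1/3}&\text{for }d=3.\end{cases}
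\end{equation}

\begin{theorem}[convergence]\label{thm:conv}
There is an absolute constant $k_0\in(0,1)$ with the following property. Let Assumption~\ref{ass} hold, and let either $d=2$, or $d=3$ and $k\le k_0$. Then there are real numbers $a_j$ and $c_{\log}$, with $c_{\log}=0$ for $d=3$, such that
\begin{equation}\label{eq:series}
\Cj(\Omega_\eps)=\Cj(\Omega)+\sum_{j=d}^\infty a_j\eps^j+c_{\log}\ln(\eps)\Big|\int_{\omega_\eps}(f_1-f_2)\;dx\Big|^2
\end{equation}
for all $0<\eps<r_*R/\varrho$. The series converges absolutely in this range.
\end{theorem}

The numbers $a_d/|\omega|$ and $a_{d+1}/|\omega|$ are the first and second order topological derivatives as defined in \cite{BS}. For sufficiently small $\eps$, formula \eqref{eq:series} holds without any restriction on $k$; see Proposition~\ref{prop:cost}.

\begin{theorem}[optimality]\label{thm:sharp}
Let $d=2$, or $d=3$ and $k<1$. Let $(\gamma_f,\gamma_g,\gamma_m)\ne0$ and $r>r_*$. Then there is a configuration satisfying Assumption~\ref{ass}, with $\Dsf=\omega=B_1(0)$, $x_0=0$, $\Omega=\emptyset$, $f_1=f_2$ and $\VC_1$ a positive multiple of $\VC_2$, for which the series in \eqref{eq:series} has radius of convergence less than $rR/\varrho$.
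\end{theorem}

In dimension two one always has $r_*<0.484$; see Lemma~\ref{lma:t}. So the expansion can diverge for a concentric disc that covers less than a quarter of the body. In plane strain $k=1-2\nu$, where $\nu$ is the Poisson ratio. Since $P(k)=(1+k)^3(2k^2-5k+1)$, we get $r_*=\sqrt{1-2\nu}$ exactly when $\nu\ge(\sqrt{17}-1)/8\approx0.390$. Some rounded values are
\[
\begin{array}{c|ccccccc}
\nu&0&0.25&0.3&0.4&0.45&0.49&0.499\\\hline
r_*&0.471&0.483&0.480&0.447&0.316&0.141&0.045
\end{array}
\]
The coefficients $a_j$ are uniquely determined by $\Cj$. The limitation therefore applies to every method of computing them, in particular to the three adjoint methods compared in \cite{BS}.

The first order topological derivative in elasticity was established in \cite{SZ,GGM}. Higher order terms are used to estimate the location and size of an inclusion in a single step; see \cite{HLN} for impedance tomography and \cite{BC} for an expansion up to order $\eps^6$ in three dimensional elasticity. A complete asymptotic expansion of the elastic displacement is given in \cite{AKNT}, and uniformity with respect to the moduli of the inclusion is studied in \cite{AKKL}. For scalar equations with a perturbed right hand side we refer to \cite{BGS} for expansions of every order and to \cite{St} for several inclusions. These works estimate a remainder of fixed order as $\eps\searrow0$. Compared with \cite{BS}, we need an isotropic background and more regular data, but we admit both tracking terms for $d=2$.

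Convergence of small hole expansions for sufficiently small $\eps$ is known from the functional analytic approach of Lanza de Cristoforis \cite{La}; see \cite{DL} for elasticity and \cite{DMR} for the computation of the coefficients. That approach is local in $\eps$. To our knowledge, an optimal interval of convergence has not been determined for general elastic inclusions. Our contribution is the constant $r_*$, and the main step is the energy inequality behind Proposition~\ref{prop:key}.

Several of our tools are classical. We split the state into a boundary layer and a regular corrector as in \cite{MNP,BS}, and we use the unperturbed adjoint as in the method of Delfour reviewed in \cite{BS}. Complex dilations are familiar from spectral theory \cite{AC}. The concentric solutions in Section~\ref{sec:sharp} are those of the composite cylinder and sphere models; see \cite{Ha,HR}. We show that their complex poles are extremal among all configurations.

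\paragraph{Structure of the paper}
Section~\ref{sec:energy} contains the energy inequality. In Section~\ref{sec:state} we use it to continue the state to complex $\eps$. Theorem~\ref{thm:conv} is proved in Section~\ref{sec:cost} and Theorem~\ref{thm:sharp} in Section~\ref{sec:sharp}. Elementary estimates for the high Fourier modes are collected in the appendix.

\paragraph{Notation}
We write $B_r:=B_r(0)$, $\epsb(u):=\frac12(\nabla u+\nabla u^\top)$ and $Lu:=\Div(\VC_2\epsb(u))$. The space $H^1_\Gamma(\Dsf)$ consists of the $H^1$ functions vanishing on $\Gamma$. Function spaces are complexified, and the products ``$\cdot$'' and ``$:$'' are bilinear. The space $\Ch$ consists of the square integrable symmetric matrix fields on $\omega$. Fields on $\omega$ are extended by zero. On the unit sphere we use the sesquilinear form
\[
W(u,\tilde u):=\int_{\partial B_1}\bar u\cdot\big(\VC_2\epsb(\tilde u)\,x\big)\;dS,\qquad W(u):=W(u,u).
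\]
We call $u$ \emph{balanced} if $W(\zeta,u)=0$ for every rigid motion $\zeta$, that is, if its traction has no resultant force or moment.

\section{An energy inequality for complex dilations}\label{sec:energy}

In this section we assume $\varrho<1$.

\subsection{Complex dilations}

\begin{lemma}\label{lma:poly}
Let $0<\rho<\rho'$ and $N\ge1$. There are $M>0$ and $\vartheta\in(0,1)$, depending only on $d,N,\rho,\rho'$, such that every $u\in L_2(B_{\rho'})$ with $\Delta^Nu=0$ is the sum of its homogeneous Taylor polynomials $u^{(j)}$, $j\ge0$, and
\[
\|u^{(j)}\|_{C^2(\overline{B_\rho})}\le M\vartheta^j\|u\|_{L_2(B_{\rho'})}.
\]
\end{lemma}

\begin{proof}
By Almansi's theorem \cite{ACL}, $u=\sum_{i<N}|x|^{2i}u_i$ with $u_i$ harmonic in $B_{\rho'}$. Hence $\sum_ju^{(j)}$ converges to $u$ in $C^2(\overline{B_{\rho''}})$ for $\rho<\rho''<\rho'$. The maps $u\mapsto u^{(j)}$ are continuous by interior regularity. By the Banach--Steinhaus theorem they are uniformly bounded into $C^2(\overline{B_{\rho''}})$. Homogeneity gives the claim with $\vartheta=\rho/\rho''$.
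\end{proof}

For $u$ polyharmonic near $\overline{B_1}$ and complex $|\eps|<1$ we define
\[
S_\eps u:=\sum_{j\ge0}\eps^ju^{(j)}\in C^2(\overline{B_1}).
\]
For fixed $N$ and $\rho'>1$ this is a holomorphic family of bounded operators. For real $\eps$ we have $S_\eps u=u(\eps\,\cdot)$, and we then use the notation for arbitrary $u$. The identity
\begin{equation}\label{eq:cofactor}
\big((\lambda+2\mu)\Delta-(\lambda+\mu)\nabla\Div\big)L=\mu(\lambda+2\mu)\Delta^2
\end{equation}
shows that $u$ is polyharmonic if $Lu$ is, and biharmonic if $Lu=0$.

Let $E$ be the Kelvin fundamental solution of $-L$. For $\tau\in\Ch$ and $F\in L_2(\omega)^d$ put
\[
Z=Z[\tau,F]:=E*(\Div\tau+F).
\]
Applying Lemma~\ref{lma:poly} to $y\mapsto E(x-y)$ and to its $x$-derivatives, we obtain $Z=\sum_{j\ge0}Z^{(j)}$ for $|x|\ge1$. Here $LZ^{(j)}=0$, and $Z^{(j)}$ is homogeneous of degree $-j$ for $j\ge1$. Moreover $Z^{(0)}=E\int_\omega F$ for $d=2$ and $Z^{(0)}=0$ for $d=3$. On $\partial B_1$ the derivatives of $Z^{(j)}$ up to order three are $O(\vartheta^j(\|\tau\|+\|F\|))$ for some $\vartheta<1$. Thus
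\[
Z_\eps:=\sum_{j\ge0}\eps^jZ^{(j)},\qquad|x|\ge1,
\]
is holomorphic in $|\eps|<1$. For $\eps\in(0,1)$ we have
\begin{equation}\label{eq:Zreal}
Z_\eps=Z(\cdot/\eps)-c_0\ln(\eps)\int_\omega F\;dx,
\end{equation}
where $c_0$ depends only on $\lambda,\mu$ and vanishes for $d=3$. For such $\eps$, \eqref{eq:Zreal} defines $Z_\eps$ on all of $\VR^d$.

If $F=0$, the series starts at $j=d-1$. Since $\tau$ is symmetric, the traction of $Z[\tau,0]$ has no resultant force or moment on any sphere of radius at least one. By homogeneity each $Z^{(j)}$ is then balanced, and so is $Z_\eps$.

\begin{proposition}\label{prop:key}
There is an absolute constant $k_0\in(0,1)$ such that the following holds for $d=2$, and for $d=3$ if $k\le k_0$. Let $0<|\eps|<r_*$, let $Lv=0$ near $\overline{B_1}$ and let $Z=Z[\tau,0]$. Suppose that $W(v+Z_\eps)$ and $W(S_\eps v+Z)$ are real and that
\begin{equation}\label{eq:signs}
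W(v+Z_\eps)\le0\le W(S_\eps v+Z).
\end{equation}
Then $\epsb(v)=0$.
\end{proposition}

For $\eps\in(0,1)$ this is clear, because $W(v+Z_\eps)-\eps^{d-2}W(S_\eps v+Z)$ is the elastic energy in the shell $\eps<|x|<1$. The rest of the section provides a substitute for this energy when $\eps$ is complex.

\subsection{An algebraic criterion}

For $b>0$ and complex $X,Y$ let $\wsf_b(X,Y):=\overline{(bX-Y)}(X+Y)$.

\begin{lemma}\label{lma:alg}
Let $\Lambda,p,q,g$ be complex numbers with $\Re\Lambda=1$ and $|p|,|q|<1$. Put
\[
c:=\tfrac12(b\Lambda-\bar\Lambda),\quad\alpha:=1-|p|^2,\quad\beta:=1-|q|^2,\quad h:=g/\sqrt{\alpha\beta},
\]
\[
Q_1:=b-|h|^2-\frac{4|c|^2(\Im p)^2}{\alpha^2},\quad Q_2:=b-|h|^2-\frac{4|c|^2(\Im q)^2}{\beta^2},\quad Q_{12}:=ch\frac{1-\bar p^2}{\alpha}+\bar c\bar h\frac{1-q^2}{\beta}.
\]
\begin{itemize}
\item[(i)] Let $Q_1>0$ and $Q_1Q_2>|Q_{12}|^2$. Under the relations
\begin{equation}\label{eq:transfer}
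X_1'=qX_1,\quad X_2'=pX_2-gX_1,\quad Y_2=pY_2',\quad Y_1=qY_1'-gY_2',
\end{equation}
the form
\[
Q:=\Re\Big(\Lambda\big[\wsf_b(X_1,Y_1)-\wsf_b(Y_2,X_2)-\wsf_b(X_1',Y_1')+\wsf_b(Y_2',X_2')\big]\Big)
\]
is positive definite in $(X_1,X_2,Y_1',Y_2')$.
\item[(ii)] If $4|c|^2(\Im q)^2<b\beta^2$, then $\Re\big(\Lambda[\wsf_b(X,qY')-\wsf_b(qX,Y')]\big)$ is positive definite in $(X,Y')$.
\end{itemize}
\end{lemma}

\begin{proof}
ad (i): We have $\Re(\Lambda\wsf_b(X,Y))=(b+|c|^2)|X|^2-|Y-\bar cX|^2$. Put $\tilde Y:=Y_1-\bar cX_1$ and $\tilde X:=X_2-\bar cY_2$, and define $\tilde Y',\tilde X'$ in the same way. Then
\[
Q=(b+|c|^2)(\beta|X_1|^2+\alpha|Y_2'|^2)+(|\tilde X|^2-|\tilde X'|^2)+(|\tilde Y'|^2-|\tilde Y|^2),
\]
and \eqref{eq:transfer} gives
\[
\tilde X'=p\tilde X-\big(\bar c(1-p^2)Y_2'+gX_1\big),\qquad\tilde Y=q\tilde Y'-\big(\bar c(1-q^2)X_1+gY_2'\big).
\]
We use $|X|^2-|pX-Y|^2\ge-|Y|^2/\alpha$ and $|1-p^2|^2=\alpha^2+4(\Im p)^2$, and the analogous facts for $q$. With $z_1:=\sqrt\alpha\,Y_2'$ and $z_2:=\sqrt\beta\,X_1$ this yields
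\[
Q\ge Q_1|z_1|^2+Q_2|z_2|^2-2\Re(Q_{12}\bar z_1z_2).
\]
The right hand side is positive unless $z_1=z_2=0$. In that case $Q=\alpha|X_2|^2+\beta|Y_1'|^2$.\newline
ad (ii): Apply the same computation with $p=g=0$ and $X_2=Y_2'=0$.
\end{proof}

\subsection{Dimension two}\label{sec:plane}

\paragraph{Decomposition into modes}
Identify $\VR^2$ with the complex plane. By the Kolosov--Muskhelishvili formulas \cite{Mu}, a real balanced solution of $Lu=0$ near $\partial B_1$ has the form
\[
u=\kappa\phi-\chi,\qquad\chi:=z\overline{\phi'}+\overline\psi,\qquad\phi=\sum_{j\in\mathbf Z}\phi_jz^j,\quad\psi=\sum_{j\in\mathbf Z}\psi_jz^j.
\]
Its traction on $\partial B_1$ is $-2\mu i$ times the angular derivative of $\phi+\chi$. The vanishing of the moment means that $\psi_{-1}$ is real. The Fourier coefficients of $\chi$ on $\partial B_1$ are $\chi_j=(2-j)\overline{\phi_{2-j}}+\overline{\psi_{-j}}$. For two such solutions Parseval's identity gives
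\begin{equation}\label{eq:parseval}
W(u,\tilde u)=4\pi\mu\sum_{j\in\mathbf Z}j\,\Re\Big(\overline{(\kappa\phi_j-\chi_j)}\,(\tilde\phi_j+\tilde\chi_j)\Big).
\end{equation}

We introduce real coordinates, grouped into blocks. For $n\ge1$, the real part and the imaginary part of
\[
\big(\sqrt{n+1}\,\phi_{n+1},\ \sqrt{n-1}\,\overline{\chi_{1-n}},\ \sqrt{n+1}\,\chi_{n+1},\ \sqrt{n-1}\,\overline{\phi_{1-n}}\big)
\]
each form a block $(X_1,X_2,Y_1,Y_2)$ of mode $n$. Note that $X_2=Y_2=0$ for $n=1$. Mode $0$ has the single block $(X_1,Y_1):=(2\Re\phi_1,\psi_{-1})$. All coordinates vanish if and only if $u$ is a rigid motion.

We now forget the identification of $\VR^2$ with the complex plane and extend these real coordinates complex linearly to fields with two complex components. By \eqref{eq:parseval}, $W(u)/(4\pi\mu)$ is the absolutely convergent sum over all blocks of
\begin{equation}\label{eq:blocks}
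\wsf_k(X_1,Y_1)\quad(n=0),\qquad\qquad\wsf_\kappa(X_1,Y_1)-\wsf_\kappa(Y_2,X_2)\quad(n\ge1).
\end{equation}

Let unprimed coordinates belong to $v+Z_\eps$ and primed ones to $S_\eps v+Z$. The second field arises from the first by multiplying the homogeneous part of degree $j$ by $\eps^j$. For real $\eps$ this multiplies $\phi_j$ and $\psi_j$ by $\eps^j$. Inserting this into the formula for $\chi_j$, we find that each block of mode $n\ge2$ satisfies \eqref{eq:transfer} with
\begin{equation}\label{eq:pqg}
p=\eps^{n-1},\qquad q=\eps^{n+1},\qquad g=\sqrt{n^2-1}\,(p-q).
\end{equation}
For $n=0,1$ we get $X_1'=qX_1$ and $Y_1=qY_1'$ with $q=\eps^{n+1}$. These are identities between Laurent polynomials in $\eps$, so they persist for complex $\eps$.

\begin{lemma}\label{lma:t}
For $0<t\le t_\kappa$ we have
\[
\kappa t<1,\qquad t<0.234,\qquad2kt<1-t,\qquad2kt^2<0.141.
\]
\end{lemma}

\begin{proof}
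Let $y:=\kappa t\in(0,1)$. From $P(t)\ge0$ we get $3t^2(1+t)^2<y(1-y)\le\frac14$. This implies $t<0.234$ and $y<1-3t^2$. It remains to note that $2kt=y-t$, and that $t(1-t-3t^2)$ is increasing on $[0,0.234]$ and less than $0.141$ at the right end point.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key} for $d=2$]
Write $\eps=\sqrt t\,e^{i\theta}$ with $t<\min\{k,t_\kappa\}$, and put $\xi:=\cos^2\theta$. By \eqref{eq:signs},
\[
\Re\big(\Lambda[W(v+Z_\eps)-W(S_\eps v+Z)]\big)\le0\qquad\text{whenever }\Re\Lambda=1.
\]
It suffices to find one $\Lambda$ for which Lemma~\ref{lma:alg} applies to all blocks at once. Then all coordinates of $v+Z_\eps$ vanish, so $v$ is a rigid motion. Suppose first that $\eps$ is not real. We choose
\begin{equation}\label{eq:Lambda}
\Lambda:=1+i\,\frac{k}{k+1}\cot\theta.
\end{equation}
For $b=\kappa$, that is for all modes $n\ge1$, this gives
\begin{equation}\label{eq:c}
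c=k(1+i\cot\theta)=\frac{ik\,e^{-i\theta}}{\sin\theta}.
\end{equation}

\emph{Mode $0$.} Here $b=k$, $q=\eps$ and $2c=k-1+ik\cot\theta$. The condition in Lemma~\ref{lma:alg}(ii) reads
\[
t\big[(k-1)^2(1-\xi)+k^2\xi\big]<k(1-t)^2.
\]
It is affine in $\xi$. For $\xi=0$ it follows from
\begin{equation}\label{eq:radial}
k(1-t)^2-t(k-1)^2=(k-t)(1-kt),
\end{equation}
and for $\xi=1$ from $kt<\frac12<(1-t)^2$.

\emph{Mode $1$.} Here $q=\eps^2$, and the condition is $16k^2t^2\xi<\kappa(1-t^2)^2$. It holds since
\[
16k^2t^2=4t\cdot t(\kappa-1)^2<\kappa(1-1/\kappa)^2<\kappa(1-t^2)^2.
\]

\emph{Mode $2$.} Let $s:=\eps^2$. We have $\alpha=1-t$, $\beta=1-t^3$, $h=\sqrt3\,\eps(1-s)/\sqrt{\alpha\beta}$ and $|1-s|^2=(1+t)^2-4t\xi$. Hence
\[
|h|^2=\frac{3t((1+t)^2-4t\xi)}{\alpha\beta},\quad Q_1=\kappa-|h|^2-\frac{4k^2t}{\alpha^2},\quad Q_2=\kappa-|h|^2-\frac{4k^2t^3(4\xi-1)^2}{\beta^2}.
\]
By \eqref{eq:c} the number $c\eps$ is purely imaginary, which is the reason for the choice \eqref{eq:Lambda}. Therefore
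\[
Q_{12}=\frac{\sqrt3\,c\eps|1-s|^2}{\sqrt{\alpha\beta}}\Big(\frac1\alpha-\frac{1+s+s^2}\beta\Big)=\frac{\sqrt3\,c\eps|1-s|^2}{\sqrt{\alpha\beta}}\cdot\frac{(t-s)(1+t+s)}{\beta}.
\]
Since $|t-s|=2t|\sin\theta|$, we obtain
\[
|Q_{12}|^2=\frac{12k^2t^3}{\alpha\beta^3}\big((1+t)^2-4t\xi\big)^2\big(1+4t(1+t)\xi\big).
\]
We regard $Q_1$, $Q_2$ and $|Q_{12}|^2$ as polynomials in $\xi\in[0,1]$. The logarithmic derivative of $|Q_{12}|^2$ is at most $-8t/(1+t)^2+4t(1+t)$, which is negative because $(1+t)^3<2$. Thus
\[
|Q_{12}|^2\le O:=\frac{12k^2t^3(1+t)^4}{\alpha\beta^3}.
\]
Next, $Q_1$ is affine and $Q_2$ is concave. If both are positive at the end points, their product is log-concave on $[0,1]$. So it suffices to prove $Q_1>0$ and $Q_1Q_2>O$ at $\xi=0$ and $\xi=1$.

Let $\xi=0$ and put $K:=k+1$, $e_1:=k(1+t)/\alpha$ and $e_2:=k(1+t^3)/\beta<e_1$. Then $Q_i=K^2-e_i^2-|h|^2$ and $O=|h|^2(e_1-e_2)^2$, and therefore
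\[
Q_1Q_2-O=\big[(K-e_1)(K+e_2)-|h|^2\big]\big[(K+e_1)(K-e_2)-|h|^2\big].
\]
We have $K-e_1=(1-\kappa t)/\alpha>0$ and $K+e_2=(\kappa-t^3)/\beta$. So the first bracket equals $P(t)/(\alpha\beta)$, which is positive. The second bracket and $Q_1$ are both larger than the first bracket.

Let $\xi=1$. Then $Q_1(1)=Q_1(0)+12t^2/(\alpha\beta)>12t^2/(\alpha\beta)$. Moreover $|h|^2=3t/(1+t+t^2)<1$, so that $Q_2(1)>2k-36k^2t^3/\beta^2$. By Lemma~\ref{lma:t} and monotonicity on $[0,\frac14]$,
\[
2kt\big(36t^2+(1+t)^4\big)<(1-t)\big(36t^2+(1+t)^4\big)<3.52<4\beta^2.
\]
Hence $Q_2(1)>k^2t(1+t)^4/\beta^2$, and $Q_1(1)Q_2(1)>O$ follows.

\emph{Modes $n\ge3$.} In the appendix we verify that
\begin{equation}\label{eq:high}
|h|<1\qquad\text{and}\qquad\min\{Q_1,Q_2\}>|Q_{12}|.
\end{equation}
So Lemma~\ref{lma:alg}(i) applies.

Finally, let $\eps$ be real. We take $\Lambda=1$. The condition in Lemma~\ref{lma:alg}(ii) is then trivial. The one in (i) becomes $\kappa-h^2>2k|h|$, which means $|h|<1$. For $n=2$ we saw this above at $\xi=1$. For $n\ge3$ the bound on $|h|$ in the appendix holds for every $\theta$.
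\end{proof}

\begin{remark}
For the Laplace equation in the plane, every mode is of the type in Lemma~\ref{lma:alg}(ii) with $b=1$. The choice $\Lambda=1$ gives $c=0$, so positivity holds for all $|\eps|<1$. In elasticity the two obstructions are the dilatational mode $0$ and the shear mode $2$. They produce the two entries of the minimum in \eqref{eq:rstar}.
\end{remark}

\subsection{Dimension three}

\begin{proof}[Proof of Proposition~\ref{prop:key} for $d=3$]
We shall choose $k_0\le1/64$, so that $\lambda>0$ and $|\eps|<1/4$. Let $\Pi u(x)$ be the average of $O^\top u(Ox)$ over $O\in SO(3)$. The projection $\Pi$ commutes with dilations, and $W(u)=W(\Pi u)+W(u-\Pi u)$ by rotational invariance. By \eqref{eq:signs},
\[
Q(v,Z):=\Re W(v+Z_\eps)-|\eps|\Re W(S_\eps v+Z)\le0.
\]
We show that $Q$ is positive on the radial part and on its complement.

\emph{Radial part.} Write $\Pi v=kXx$ and $\Pi Z=-Y_0x/|x|^3$. Fix a square root of $\eps$ and put $q:=\eps^{3/2}$, $Y':=\eps^{1/2}Y_0$. On $\partial B_1$ the field $(kX-Y|x|^{-3})x$ has traction $4\mu(X+Y)x$. Hence
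\[
Q(\Pi v,\Pi Z)=16\pi\mu\,\Re\big[\wsf_k(X,qY')-\wsf_k(qX,Y')\big].
\]
Since $|q|^2<k<1$, this form is positive definite by \eqref{eq:radial} and Lemma~\ref{lma:alg}(ii) with $\Lambda=1$.

\emph{Remaining part.} Now let $v$ and $Z$ stand for $v-\Pi v$ and $Z-\Pi Z$. These fields are balanced and have zero flux through $\partial B_1$. Let $\|\cdot\|_-^2$ and $\|\cdot\|_+^2$ denote the integral of $2\mu|\epsb(\cdot)|^2+\lambda|\Div\cdot|^2$ over $B_1$ and over its exterior. Then $W(v)=\|v\|_-^2$ and $W(Z)=-\|Z\|_+^2$. We claim that, with an absolute constant $M$,
\begin{gather}
|W(v,Z)|,\ |W(Z,v)|\le M\|v\|_-\|Z\|_+,\label{eq:cross}\\
\|S_\eps v\|_-\le M|\eps|\,\|v\|_-,\qquad\|Z_\eps\|_+\le M|\eps|^2\|Z\|_+.\label{eq:decay}
\end{gather}

Subtracting a rigid motion from $v$ changes neither $W(v,Z)$ nor the flux. By Korn's inequality we may thus assume that $\|v\|_{H^1(B_1)}$ is bounded by an absolute multiple of $\|\epsb(v)\|_{L_2(B_1)}$. On a bounded Lipschitz domain, $H^{1/2}$ boundary data of zero total flux have a divergence free $H^1$ extension with a corresponding norm bound \cite[Chapter III]{Ga}. Let $\tilde v$ be such an extension of $v$ to $B_2\setminus B_1$, vanishing on $\partial B_2$. Then
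\[
W(v,Z)=-2\mu\int_{B_2\setminus B_1}\overline{\epsb(\tilde v)}:\epsb(Z)\;dx,
\]
which gives the first bound in \eqref{eq:cross}. For the second we apply Korn's inequality to $Z$ in $B_2\setminus B_1$ and extend its trace into $B_1$ in the same way. The argument also applies to the pairs $(v,Z_\eps)$ and $(S_\eps v,Z)$.

The first bound in \eqref{eq:decay} follows by applying Lemma~\ref{lma:poly}, with $N=2$, $\rho=\frac12$ and $\rho'=1$, separately to $\Div v$ and to the entries of $\epsb(v)$. For the second, let $e$ be $\Div Z$ or an entry of $\epsb(Z)$. It is biharmonic and $O(|x|^{-3})$. Its Kelvin transform $|x|\,e(x/|x|^2)$ is biharmonic in the punctured unit ball and $O(|x|^4)$, hence biharmonic in $B_1$. The $L_2(B_1)$ norm of the transform is at most $\|e\|_{L_2(\VR^3\setminus B_1)}$. By Lemma~\ref{lma:poly}, the part of $e$ of degree $-j$ is bounded by an absolute multiple of $2^j|x|^{-j}\|e\|_{L_2(\VR^3\setminus B_1)}$. Passing from $Z$ to $Z_\eps$ multiplies this part by $\eps^{j-1}$. Summation over $j\ge3$ proves the claim.

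Combining \eqref{eq:cross} and \eqref{eq:decay}, we get
\[
Q(v,Z)\ge\big(1-M^2|\eps|^3-2M^2|\eps|^{3/2}\big)\big(\|v\|_-^2+|\eps|\,\|Z\|_+^2\big).
\]
We choose $k_0$ with $M^2(k_0+2\sqrt{k_0})<1$. Then both parts of $Q$ are nonnegative, so both vanish, and the original field $v$ has zero strain.
\end{proof}

\section{Analysis of the state equation for complex inclusion sizes}\label{sec:state}

Translating and dilating $\Dsf$, and dilating $\omega$, preserves the form of the problem and replaces $\eps$ by a constant multiple. We therefore assume
\begin{equation}\label{eq:norm}
x_0=0,\qquad\varrho<1<R.
\end{equation}
The new ratio $R/\varrho$ can be made arbitrarily close to one. Hence a result for $|\eps|<r$ under \eqref{eq:norm} yields the same result for $|\eps|<rR/\varrho$ in the original variables. We write $u_\eps:=u_{\Omega_\eps}$, $u_0:=u_\Omega$ and
\[
a(u,\varphi):=\int_\Dsf\VC_\Omega\epsb(u):\epsb(\varphi)\;dx.
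\]
By \eqref{eq:cofactor}, $u_0$ is polyharmonic in $B_R$.

\subsection{An equation on the reference inclusion}

Fix $R'\in(1,R)$ and $\eta\in C_c^\infty(B_R)$ with $\eta=1$ on $B_{R'}$. For $Z=Z[\tau,F]$ we define the regular corrector $v=\Cg(\eps)[\tau,F]\in H^1_\Gamma(\Dsf)^d$ by
\begin{equation}\label{eq:G}
a(v,\varphi)=\int_{B_R\setminus B_{R'}}L(\eta Z_\eps)\cdot\varphi\;dx\quad\text{for all }\varphi\in H^1_\Gamma(\Dsf)^d.
\end{equation}
The operator $\Cg(\eps)$ is holomorphic in $|\eps|<1$, and $Lv=0$ in $B_{R'}$. We define $\Ca(\eps):\Ch\to\Ch$ by
\[
\Ca(\eps)\tau:=\tau-(\VC_1-\VC_2)\,\epsb\big(Z[\tau,0]+S_\eps\Cg(\eps)[\tau,0]\big)\big|_\omega.
\]

\begin{lemma}\label{lma:fredholm}
The operator $\Ca(0)$ is invertible, and $\Ca(\eps)$ is Fredholm of index zero for $|\eps|<1$. The inverse $\Ca(\eps)^{-1}$ is meromorphic in the unit disc.
\end{lemma}

\begin{proof}
We have $\Cg(0)[\tau,0]=0$. Let $\VC_\omega$ equal $\VC_1$ in $\omega$ and $\VC_2$ elsewhere. If $\Ca(0)\tau=\tau_0$, then $V=Z[\tau,0]$ solves
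\[
\int_{\VR^d}\VC_\omega\epsb(V):\epsb(\varphi)\;dx=-\int_\omega\tau_0:\epsb(\varphi)\;dx
\]
in the space of fields with square integrable gradient modulo constants, and $\tau=\tau_0+(\VC_1-\VC_2)\epsb(V)$. Conversely, a solution $V$ of this problem yields a solution $\tau$ by the last formula. The problem is uniquely solvable by Korn's inequality and the Lax--Milgram theorem. So $\Ca(0)$ is invertible.

The difference $\Ca(\eps)-\Ca(0)$ is holomorphic, and it is compact since $S_\eps$ maps boundedly into $C^2(\overline{B_1})$. The analytic Fredholm theorem finishes the proof.
\end{proof}

Wherever $\Ca(\eps)$ is invertible we put
\begin{equation}\label{eq:tau}
\begin{split}
F(\eps)&:=\eps^2S_\eps(f_1-f_2)|_\omega,\\
\tau(\eps)&:=\Ca(\eps)^{-1}(\VC_1-\VC_2)\,\epsb\big(S_\eps u_0+Z[0,F(\eps)]+S_\eps\Cg(\eps)[0,F(\eps)]\big),\\
\ell_\eps(\varphi)&:=\eps^{d-2}\int_\omega\big(F(\eps)\cdot S_\eps\varphi-\tau(\eps):\epsb(S_\eps\varphi)\big)\;dx.
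\end{split}
\end{equation}

\begin{lemma}\label{lma:rep}
Let $\eps\in(0,1)$ be such that $\Ca(\eps)$ is invertible. With $Z=Z[\tau(\eps),F(\eps)]$ and $v=\Cg(\eps)[\tau(\eps),F(\eps)]$ we have $u_\eps-u_0=\eta Z_\eps+v$ and
\begin{equation}\label{eq:ell}
a(u_\eps-u_0,\varphi)=\ell_\eps(\varphi)\quad\text{for all }\varphi\in H^1_\Gamma(\Dsf)^d.
\end{equation}
\end{lemma}

\begin{proof}
Let $w:=\eta Z_\eps+v$. Since $-LZ=\Div\tau+F$, formulas \eqref{eq:Zreal} and \eqref{eq:G} and a change of variables give $a(w,\varphi)=\ell_\eps(\varphi)$. By \eqref{eq:tau} we have $\tau(\eps)=(\VC_1-\VC_2)\epsb(S_\eps(u_0+w))$ on $\omega$. Hence
\[
a(w,\varphi)=\int_{\omega_\eps}\big((f_1-f_2)\cdot\varphi-(\VC_1-\VC_2)\epsb(u_0+w):\epsb(\varphi)\big)\;dx.
\]
Thus $u_0+w$ solves \eqref{eq:state} for the design $\Omega_\eps$.
\end{proof}

\subsection{Absence of poles}

\begin{theorem}\label{thm:nopoles}
Under the hypotheses of Theorem~\ref{thm:conv} and the normalisation \eqref{eq:norm}, the operator $\Ca(\eps)$ is invertible for all complex $|\eps|<r_*$.
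\end{theorem}

\begin{proof}
By Lemma~\ref{lma:fredholm} it suffices to prove injectivity for $\eps\ne0$. Let $\Ca(\eps)\tau=0$, and put $Z:=Z[\tau,0]$ and $v:=\Cg(\eps)[\tau,0]$. The field $U:=S_\eps v+Z$ satisfies $-LU=\Div\tau$ and $\tau=(\VC_1-\VC_2)\epsb(U)$ on $\omega$. So $\Div(\VC_\omega\epsb(U))=0$ in $B_1$, and
\[
W(S_\eps v+Z)=\int_{B_1}\VC_\omega\epsb(U):\epsb(\bar U)\;dx\ge0.
\]
For $w:=\eta Z_\eps+v$, integration by parts and \eqref{eq:G} give
\begin{equation}\label{eq:outer}
\int_{\Dsf\setminus B_1}\VC_\Omega\epsb(w):\epsb(\bar\varphi)\;dx=-W(\varphi,v+Z_\eps)\quad\text{for all }\varphi\in H^1_\Gamma(\Dsf)^d.
\end{equation}
Taking for $\varphi$ an extension of $w$ into $B_1$, we see that $W(v+Z_\eps)$ is real and nonpositive. Proposition~\ref{prop:key} yields $\epsb(v)=0$ in $B_1$. Therefore $\Ca(0)\tau=\Ca(\eps)\tau=0$, and $\tau=0$.
\end{proof}

\section{Convergence of the topological expansion}\label{sec:cost}

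We keep the normalisation \eqref{eq:norm}. The next result needs no restriction on $k$.

\begin{proposition}\label{prop:cost}
There are a constant $c_{\log}$, vanishing for $d=3$, and a meromorphic function $\Phi$ on the unit disc with the following properties. The function $\Phi$ is holomorphic wherever $\Ca(\eps)$ is invertible, and $\Phi(\eps)=O(\eps^d)$ as $\eps\to0$. For all $\eps\in(0,1)$ at which $\Ca(\eps)$ is invertible,
\[
\Cj(\Omega_\eps)-\Cj(\Omega)=\Phi(\eps)+c_{\log}\ln(\eps)\Big|\int_{\omega_\eps}(f_1-f_2)\;dx\Big|^2.
\]
\end{proposition}

\begin{proof}
Call a function of $\eps$ \emph{regular} if it extends meromorphically to the unit disc and has no pole where $\Ca(\eps)$ is invertible. The functions $F$, $\tau$, $Z|_{B_1}$, $Z_\eps|_{B_R\setminus B_1}$ and $v$ of Lemma~\ref{lma:rep} are regular, and so are continuous bilinear expressions in them. Squares of norms are continued bilinearly.

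Let $w:=u_\eps-u_0$. Define $p_0,\tilde p\in H^1_\Gamma(\Dsf)^d$ by
\begin{align*}
a(\varphi,p_0)&=-\gamma_f\int_\Dsf f_\Omega\cdot\varphi\;dx-2\gamma_g\int_\Dsf\nabla(u_0-u_d):\nabla\varphi\;dx-2\gamma_m\int_{\Gamma^m}(u_0-u_m)\cdot\varphi\;dS,\\
a(\varphi,\tilde p)&=\int_\Dsf\nabla v:\nabla\varphi\;dx
\end{align*}
for all $\varphi\in H^1_\Gamma(\Dsf)^d$. By \eqref{eq:cofactor}, $p_0$ is polyharmonic in $B_R$ and $\Delta^3\tilde p=0$ in $B_{R'}$. Moreover $\tilde p$ depends linearly and continuously on $v$. Thus $\ell_\eps(p_0)$ and $\ell_\eps(\tilde p)$ are regular by Lemma~\ref{lma:poly}. Expanding \eqref{eq:cost} and using \eqref{eq:ell}, we find
\[
\Cj(\Omega_\eps)-\Cj(\Omega)=-\ell_\eps(p_0)+\gamma_m\int_{\Gamma^m}|v|^2\;dS+\gamma_f\int_{\omega_\eps}(f_1-f_2)\cdot u_\eps\;dx+\gamma_g\int_\Dsf|\nabla w|^2\;dx.
\]
The first two terms are regular. We treat the other two separately.
\begin{itemize}
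\item By \eqref{eq:Zreal},
\[
\int_{\omega_\eps}(f_1-f_2)\cdot u_\eps\;dx=\eps^{d-2}\int_\omega F\cdot(S_\eps u_0+S_\eps v+Z)\;dx-c_0\ln(\eps)\Big|\int_\omega F\;dx\Big|^2.
\]
The first term on the right is regular, and $\int_\omega F=\int_{\omega_\eps}(f_1-f_2)$ for $d=2$.
\item From $w-v=\eta Z_\eps$ and \eqref{eq:ell} we get
\[
\int_\Dsf|\nabla w|^2\;dx=2\ell_\eps(\tilde p)-\int_\Dsf|\nabla v|^2\;dx+\int_{B_R\setminus B_1}|\nabla(\eta Z_\eps)|^2\;dx+\eps^{d-2}\int_{B_{1/\eps}}|\nabla Z|^2\;dx.
\]
Only the part of the last integral outside $B_1$ is not obviously regular. With $c_{ij}:=\int_{\partial B_1}\nabla Z^{(i)}:\nabla Z^{(j)}\,dS$, integration in polar coordinates gives
\[
\int_{B_{1/\eps}\setminus B_1}|\nabla Z|^2\;dx=-c_{00}\ln(\eps)+\sum_{i+j>d-2}c_{ij}\,\frac{1-\eps^{i+j+2-d}}{i+j+2-d}.
\]
The $c_{ij}$ are quadratic forms in $(\tau,F)$ of norm $O(\vartheta^{i+j})$, so the sum is regular. For $d=3$ we have $c_{00}=0$. For $d=2$, rotational invariance shows that $c_{00}$ is a constant multiple of $|\int_\omega F|^2$.
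\end{itemize}
Finally $\tau=O(\eps)$ and $F=O(\eps^2)$, so that $Z_\eps|_{B_R\setminus B_1}$ and $v$ are $O(\eps^d)$. Hence every contribution to $\Phi$ is $O(\eps^d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
By Theorem~\ref{thm:nopoles} and Proposition~\ref{prop:cost}, $\Phi$ is holomorphic in $|\eps|<r_*$, and \eqref{eq:series} holds for $0<\eps<r_*$. We now undo the normalisation \eqref{eq:norm}. This shifts $\ln(\eps)$ by a constant and so adds to $\Phi$ a multiple of $|\int_{\omega_\eps}(f_1-f_2)|^2$. By Lemma~\ref{lma:poly} this term is a power series converging for $|\eps|<R/\varrho$. The coefficients in \eqref{eq:series} are uniquely determined, so they do not depend on the normalisation chosen. Hence \eqref{eq:series} holds for all $0<\eps<r_*R/\varrho$.
\end{proof}

\section{Optimality of the radius}\label{sec:sharp}

Let $\Dsf=\omega=B_1$, $x_0=0$, $\Omega=\emptyset$, $u_D=u_N=0$ and $\VC_1=\delta\VC_2$ with $\delta\in(0,1)$. Given $R<1$ and a symmetric matrix $G$, choose $u_0\in C_c^\infty(B_1)^d$ with $u_0(x)=Gx$ in $B_R$, and put $f_1=f_2=f:=-Lu_0$. Then $f=0$ in $B_R$, and $u_0$ is the unperturbed state for every choice of $\Gamma$.

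\subsection{Two explicit examples}

For $\Gamma=\partial\Dsf$ and $0<\eps<R$ we consider the change of compliance
\begin{equation}\label{eq:M}
\Cm(\eps):=\int_\Dsf f\cdot(u_\eps-u_0)\;dx=a(u_\eps-u_0,u_0)=(1-\delta)\int_{B_\eps}\VC_2\epsb(u_\eps):G\;dx.
\end{equation}
The field $\tilde u:=u_\eps-u_0+Gx$ solves the transmission problem without load and with boundary values $Gx$. It coincides with $u_\eps$ in $B_R$. In particular $\Cm$ does not depend on $R$.

\begin{lemma}\label{lma:example}
For every $r>r_*$ one can choose $G$ and $\delta$ such that $\Cm$ is a rational function with a pole $\eps_0$ satisfying $|\eps_0|<r$.
\end{lemma}

\begin{proof}
\emph{Dilatation.} Let $G=I$ and $s:=\eps^d$. We have $\tilde u=A_0x$ in $B_\eps$ and $\tilde u=(A_1+A_2|x|^{-d})x$ outside. The boundary and transmission conditions read
\[
A_1+A_2=1,\qquad A_1+A_2/s=A_0,\qquad A_1-kA_2/s=\delta A_0.
\]
They give $A_0=(1+k)/(k+\delta+(1-\delta)s)$. Thus $\Cm$ is a nonzero multiple of
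\begin{equation}\label{eq:bulk}
\frac{\eps^d}{k+\delta+(1-\delta)\eps^d}.
\end{equation}
The modulus of its poles tends to $k^{1/d}$ as $\delta\searrow0$.

\emph{Shear.} Let $d=2$, $G=\operatorname{diag}(-1,1)$ and $s:=\eps^2$. The field $Gx$ has the potentials $\phi=0$ and $\psi=z$. We look for $\tilde u$ in the corresponding block of mode $2$. Let unprimed coordinates refer to the circle $|x|=1$, and primed ones to the outer side of $|x|=\eps$ after rescaling. They satisfy \eqref{eq:transfer} and \eqref{eq:pqg}. On the inner side the coordinates are $(X_1'',X_2'',0,0)$. The boundary condition is
\[
\kappa X_1-Y_1=0,\qquad\kappa Y_2-X_2=-1.
\]
Continuity of displacement and traction means
\[
\kappa X_1'-Y_1'=\kappa X_1'',\quad X_1'+Y_1'=\delta X_1'',\quad\kappa Y_2'-X_2'=-X_2'',\quad Y_2'+X_2'=\delta X_2''.
\]
Hence $Y_i'=-\vartheta_iX_i'$, where $\vartheta_1:=\kappa(1-\delta)/(\kappa+\delta)$ and $\vartheta_2:=(1-\delta)/(1+\kappa\delta)$. Inserting this into \eqref{eq:transfer} yields
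\[
(\kappa+\vartheta_1s^3)X_1=-\sqrt3(1-s)Y_2,\qquad Y_2=-\vartheta_2s\big(1+\kappa Y_2-\sqrt3(1-s)X_1\big),
\]
and therefore
\[
Y_2=\frac{-\vartheta_2s(\kappa+\vartheta_1s^3)}{(\kappa+\vartheta_1s^3)(1+\kappa\vartheta_2s)+3\vartheta_2s(1-s)^2}.
\]
By \eqref{eq:M}, integration by parts and \eqref{eq:parseval},
\[
\Cm(\eps)=4\pi\mu(1-\delta)\,\eps X_2''=-4\pi\mu(\kappa+1)Y_2.
\]
As $\delta\searrow0$, the denominator of $Y_2$ at $s=-t$ tends to $P(t)$, which changes sign at $t_\kappa$. The numerator does not vanish near $s=-t_\kappa$. So $\Cm$ has poles that tend to $\pm i\sqrt{t_\kappa}$.
\end{proof}

\begin{remark}
In \eqref{eq:bulk} let $s_0:=(k+\delta)/(1-\delta)$. The expansion truncated after $N$ nonzero terms has relative error exactly $(\eps^d/s_0)^N$. If $s_0<\eps^d<R^d$, every further nonzero topological derivative makes the approximation worse.
\end{remark}

\subsection{General weights}

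\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Since $r_*<1$, we may assume $r<1$. Take $G,\delta,\eps_0$ from Lemma~\ref{lma:example}, and then $R<1$ with $|\eps_0|<rR$. Note that $\varrho=1$.

\emph{Case $\gamma_m=\gamma_g=0$.} With $\Gamma=\partial\Dsf$ we have $\Cj(\omega_\eps)-\Cj(\emptyset)=\gamma_f\Cm(\eps)$, and the claim follows.

\emph{Case $\gamma_m=0$, $\gamma_g\ne0$.} Let $\Gamma=\partial\Dsf$ and let $\zeta\in H^1_0(\Dsf)^d$ solve $-\Delta\zeta=f$. Then $\zeta$ is harmonic in $B_R$. The expansions for the targets $u_d=0$ and $u_d=\zeta$ differ by $2\gamma_g\Cm(\eps)$. So at least one of them has radius of convergence at most $|\eps_0|$.

\emph{Case $\gamma_m\ne0$.} Here we need a Neumann boundary. Let $\Gamma^m=\Gamma^N=\Sigma_l$, where $\Sigma_1\supset\Sigma_2\supset\dots$ are open caps shrinking to a point of $\partial\Dsf$. An index $l$ refers to these problems, and no index to the problem with $\Gamma=\partial\Dsf$. We pass to a normalisation \eqref{eq:norm} in which the disc $|\eps|<rR$ becomes a disc $\mathcal U$ inside the unit disc. Since $\Cm(\eps)=\ell_\eps(u_0)$ up to a constant factor, $\tau$ has a pole in $\mathcal U$. Choose a circle $\mathcal C\subset\mathcal U$ around the origin that encloses this pole and on which $\Ca(\eps)$ is invertible.

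The spaces $H^1_{\Gamma_l}(\Dsf)^d$ decrease to $H^1_0(\Dsf)^d$, so the $a$-orthogonal projections onto them converge strongly. The fields $L(\eta Z_\eps)$ in \eqref{eq:G}, with $\|\tau\|\le1$, $F=0$ and $\eps\in\mathcal C$, are bounded in $C^1$ and hence precompact in $L_2$. Thus $\Cg_l\to\Cg$ and $\Ca_l\to\Ca$ in norm, uniformly on $\mathcal C$. It follows that $\tau_l\to\tau$ uniformly on $\mathcal C$. Since $\oint_{\mathcal C}\eps^j\tau(\eps)\,d\eps\ne0$ for some $j\ge0$, the function $\tau_l$ has a pole $\eps_1\in\mathcal U$ for large $l$. We fix such an $l$.

Let $\tau_1\ne0$ be the leading Laurent coefficient of $\tau_l$ at $\eps_1$. Then $\Ca_l(\eps_1)\tau_1=0$. Put $Z:=Z[\tau_1,0]$ and $v_1:=\Cg_l(\eps_1)[\tau_1,0]$. We claim that $v_1$ does not vanish identically on $\Sigma_l$. By \eqref{eq:outer}, the field $w_1:=\eta Z_{\eps_1}+v_1$ solves $Lw_1=0$ in the shell $\Dsf\setminus\overline{B_1}$ and is traction free on $\Sigma_l$. If it vanished on $\Sigma_l$, its extension by zero across $\Sigma_l$ would be a weak solution, hence analytic. So $w_1$ would vanish in the shell. All homogeneous parts of $v_1+Z_{\eps_1}$ would then vanish, so that $v_1=0$ in $B_{R'}$ and $\Ca_l(0)\tau_1=0$. This contradicts Lemma~\ref{lma:fredholm}.

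Hence there is a real $\zeta\in L_2(\Sigma_l)^d$ with $\int_{\Sigma_l}\zeta\cdot v_1\,dS\ne0$. The function
\[
\int_{\Sigma_l}\zeta\cdot(u_\eps-u_0)\;dS=\int_{\Sigma_l}\zeta\cdot\Cg_l(\eps)[\tau_l(\eps),0]\;dS
\]
then has a pole at $\eps_1$. Take $u_d=0$. The expansions for $u_m=0$ and $u_m=\zeta$ differ by $2\gamma_m$ times this function. So one of them has radius of convergence less than $rR$ in the original variables.
\end{proof}

\section{Conclusion}

Under Assumption~\ref{ass}, the first and second order topological derivatives of \cite{BS} are the first terms of a convergent expansion. In the plane it represents the cost for $\eps\varrho<r_*R$, whatever the domain, the boundary partition, and the shape and material of the inclusion. No larger constant is possible for any nonzero choice of weights. The worst case is approached by a very soft disc in a clamped concentric disc, under shear or under dilatation depending on the Poisson ratio.

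In dimension three we have determined the optimal constant only for $k\le k_0$, and we have not computed $k_0$. For $k_0<k<1$, Theorem~\ref{thm:sharp} still gives the upper bound $k^{1/3}$. The exact constant for $k>k_0$ remains open, as does the case of an anisotropic background.

\section{Appendix}

\subsection{Verification of the inequalities \eqref{eq:high}}

Let $n\ge3$, $b=\kappa$, and let $p,q,g,c$ be given by \eqref{eq:pqg} and \eqref{eq:c}. Then $\alpha=1-t^{n-1}$ and $\beta=1-t^{n+1}$. We only use the bounds $t<0.234$ and $2kt^2<0.141$ from Lemma~\ref{lma:t}. Put
\[
U_j:=\frac{\sin j\theta}{\sin\theta},\qquad H_n:=\frac{\sqrt{n^2-1}\;t^{(n-1)/2}}{\sqrt{\alpha\beta}}.
\]
We have $|U_j|\le j$ and $|h|\le(1+t)H_n$. Evaluation at $t=0.234$ gives $H_3\le0.682$, $H_4\le0.442$ and $H_n\le0.269$ for $n\ge5$. In particular $|h|\le0.842$ for every $\theta$, which is the first inequality in \eqref{eq:high}.

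The identities
\[
\frac{1-\bar p^2}{\alpha}=1+\frac{2i\bar p\,\Im p}{\alpha},\qquad\frac{1-q^2}{\beta}=1-\frac{2iq\,\Im q}{\beta},\qquad\Re(ch)=-kH_n(U_{n-2}-tU_n)
\]
give $|Q_{12}|\le2k(T_1+T_2)$. Moreover $\min\{Q_1,Q_2\}=1+2k-|h|^2-2kT_3$. Here
\begin{align*}
T_1&:=H_n|U_{n-2}-tU_n|,\\
T_2&:=(1+t)H_n\Big(\frac{(n-1)t^{n-1}}{\alpha}+\frac{(n+1)t^{n+1}}{\beta}\Big),\\
T_3&:=2k\max\Big\{\frac{t^{n-1}U_{n-1}^2}{\alpha^2},\frac{t^{n+1}U_{n+1}^2}{\beta^2}\Big\}\le0.141\,\frac{(n-1)^2t^{n-3}}{\alpha^2}.
\end{align*}
Thus
\[
\min\{Q_1,Q_2\}-|Q_{12}|\ge1-|h|^2+2k(1-T_1-T_2-T_3),
\]
and it suffices to show $T_1+T_2+T_3\le1$.
\begin{itemize}
\item Let $n=3$. Then $T_1=H_3(1+t-4t\xi)$. Since $U_2^2=4\xi$ and $U_4^2\le16\xi$, we have $T_3\le0.632\,\xi$. The affine function $T_1+0.632\,\xi$ is at most $0.842$ at $\xi=0$. At $\xi=1$ it is at most $0.243+0.632=0.875$, because $t(1-3t)\le1/12$. Finally $T_2\le0.108$, so the sum is at most $0.983$.
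\item Let $n=4$. Maximising over $\xi\ge0$ gives
\[
|U_2-tU_4|=2\sqrt\xi\,(1+2t-4t\xi)\le\frac{4(1+2t)^{3/2}}{3\sqrt{12t}}.
\]
Hence $T_1\le\frac23\sqrt5\;t(1+2t)^{3/2}/\sqrt{\alpha\beta}\le0.625$. Also $T_2\le0.024$ and $T_3\le0.305$, so the sum is at most $0.954$.
\item Let $n\ge5$. From $U_n-U_{n-2}=2\cos(n-1)\theta$ we get $|U_{n-2}-tU_n|\le(1-t)(n-2)+2t\le n-2$. The resulting bounds for $T_1,T_2,T_3$ increase with $t$, and at $t=0.234$ they decrease with $n\ge5$. For $n=5$ they are at most $0.807$, $0.005$ and $0.125$, so the sum is at most $0.937$.
\end{itemize}
This proves \eqref{eq:high}.

\end{document}
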